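\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,tcolorbox}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bL}{\mathbb{A}^{\mathrm{LICQ}}}
\newcommand{\R}{\mathbb{R}}

\title{Limits of Combinatorial Connectedness in\\ Multi-Parametric Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arnstr\"om and Axehill showed that the optimal active sets of a strictly convex multi-parametric quadratic program are connected under addition and removal of single constraints, and they based a solver on this fact. We ask how much more is true. For sets with at most two elements, nothing is: every connected collection of such sets on $m$ indices is exactly the collection of optimal active sets of a problem with $m$ variables, $m$ simple bounds and two parameters. Hence every connected graph, with each edge subdivided once, is the graph of an explicit solution. The limit of two elements is sharp. We prove that connecting sequences that start from the empty set can be chosen to obey an ordering condition, and we give a connected collection of sets with at most three elements that violates it. For sets of any size, we construct a single two-parameter problem whose optimal active sets form any prescribed rooted subtree of the usual enumeration tree, for a suitable polygon of parameters. It follows that a deterministic method that accesses the parameter set only by testing critical regions for emptiness or adjacency needs, in the worst case, $(m-\lceil\log_2N\rceil)N$ tests to find all $N$ regions. The solver of Arnstr\"om and Axehill uses at most $mN+1$ tests when the constraints are linearly independent.
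\end{abstract}

\section{Introduction}
Linear model predictive control (MPC) gives rise to multi-parametric quadratic programs (mpQPs)
\begin{equation}\label{eq:mpqp}
\begin{aligned}
&\underset{x\in\R^n}{\text{minimize}}&&\tfrac12x^THx+f(\theta)^Tx\\
&\text{subject to}&&Ax\le b(\theta)
\end{aligned}
\end{equation}
with $m$ constraints. Throughout, $H\succ0$, the functions $f$ and $b$ are affine, and $\theta$ ranges over a polyhedron $\Theta_0\subseteq\R^p$. Explicit MPC solves \eqref{eq:mpqp} in advance for all $\theta$ \cite{bemporad}. The demanding step is to find the collection $\bA$ of active sets that are optimal for some parameter. Geometrical methods do this by crossing the facets of known regions \cite{bemporad,tondel,columbano}, and combinatorial methods by testing candidate active sets \cite{gupta,oberdieck,ahmadi}.

Arnstr\"om and Axehill \cite{source} showed that one can pass between optimal active sets by adding or removing one constraint at a time, without leaving $\bA$. Their solver therefore examines every neighbor of every optimal active set that it finds. Any further property of $\bA$ might allow some of these neighbors to be skipped. This leads to two questions: is connectedness the only restriction on $\bA$, and can the number of tests be reduced?

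This paper answers the first question in terms of the size of the active sets, and the second in the worst case. The contributions are:
\begin{itemize}
\item[(i)] A converse of the connectedness theorem. Every connected collection of sets with at most two elements equals $\bA$ for an mpQP with $n=m$ and $p=2$ (Theorem~\ref{th:two}). No auxiliary constraints are used.
\item[(ii)] A strengthening of the connectedness theorem for problems in which the empty set is optimal (Theorem~\ref{th:order}). It shows that the converse fails for sets with three elements, whatever $n$ and $p$ are (Corollary~\ref{cor:three}).
\item[(iii)] One mpQP with $n=m$ and $p=2$ for which $\bA$ can be made any rooted subtree of the enumeration tree by the choice of $\Theta_0$ alone (Theorem~\ref{th:tree}).
\item[(iv)] A lower bound for deterministic methods that access $\Theta_0$ only through emptiness and adjacency tests (Theorem~\ref{th:tests}). For linearly independent constraints and $2^{o(m)}$ regions, the solver in \cite{source} meets it up to a factor $1+o(1)$.
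\end{itemize}

Section~\ref{sec:prelim} states the problem and reviews what is known about it. Section~\ref{sec:main} proves (i)--(iii), and Section~\ref{sec:tests} proves (iv).

\subsubsection*{Notation}
We write $\mathbb{Z}_{1:m}=\{1,\dots,m\}$ and $[z]_+=\max\{z,0\}$. For $\cA\subseteq\mathbb{Z}_{1:m}$, the complement is $\bar\cA$, and a subscript $\cA$ selects entries or rows. The closed unit disc in $\R^2$ is $K$. A \emph{cap} is one of the two closed pieces into which a chord cuts $K$.

\section{Preliminaries}\label{sec:prelim}
We first write the optimality conditions in a convenient form. We then recall combinatorial connectedness, formulate the converse problem, and discuss earlier work.

\subsection{Optimal active sets}
Let $H=R^TR$. As in \cite{source}, a change of variables turns \eqref{eq:mpqp} into the minimization of $\frac12\|u\|^2$ subject to $Mu\le d(\theta)$, where $M=AR^{-1}$ and $d(\theta)=b(\theta)+AH^{-1}f(\theta)$. Put $G=MM^T=AH^{-1}A^T$.

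\begin{definition}[Optimal active set]
A set $\cA\subseteq\mathbb{Z}_{1:m}$ is \emph{optimal} for $d\in\R^m$ if there are $\lambda,\mu\ge0$ with
\begin{equation}\label{eq:kkt}
\mu=G\lambda+d,\qquad\lambda_{\bar\cA}=0,\qquad\mu_\cA=0.
\end{equation}
These $d$ form a closed convex cone $\cD_\cA$. The \emph{critical region} of $\cA$ is $\Theta_\cA=\{\theta\in\Theta_0:d(\theta)\in\cD_\cA\}$, and $\bA=\{\cA:\Theta_\cA\ne\emptyset\}$.
\end{definition}

The optimizer $u=-M^T\lambda$ and the slack $\mu=d-Mu$ are determined by $d$. A set $\cA$ satisfies the linear independence constraint qualification (LICQ) if the rows of $M_\cA$ are linearly independent. The members of $\bA$ that do so form $\bL$. Under LICQ, the equations \eqref{eq:kkt} have a unique solution $y_\cA(d)=(\lambda_\cA,\mu_{\bar\cA})$. The map $y_\cA$ is a linear bijection of $\R^m$, and $\cD_\cA=\{d:y_\cA(d)\ge0\}$.

\begin{lemma}[Basic facts]\label{lem:basic}
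Fix $d\in\R^m$.
\begin{itemize}
\item[(i)] Every optimal $\cA$ has an optimal subset $\cA'$ that satisfies LICQ, and all sets between $\cA'$ and $\cA$ are optimal.
\item[(ii)] If $\cA$ satisfies LICQ and $y_\cA(d)>0$, then $\cA$ is the only optimal set.
\end{itemize}
\end{lemma}
\begin{proof}
A set is optimal exactly when its constraints have zero slack and $-u$ is a nonnegative combination of their normals. Thus (i) is Carath\'eodory's theorem for cones. In (ii), only the constraints in $\cA$ have zero slack, and the unique representation of $-u$ by their normals uses all of them.
\end{proof}

\subsection{Connectedness and its converse}
Following \cite{source}, two sets are \emph{combinatorially adjacent} if one is obtained from the other by adding one index. They are \emph{geometrically adjacent} if their critical regions intersect. A sequence in $\bA$ is \emph{valid} if any two consecutive members are combinatorially adjacent and at least one of the two satisfies LICQ. Theorem~1 in \cite{source} states that any two members of $\bL$ are joined by a valid sequence.

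\begin{definition}[Connected, realizable]
Let $\bF$ be a nonempty collection of subsets of $\mathbb{Z}_{1:m}$. Its \emph{graph} has node set $\bF$ and joins combinatorially adjacent sets. We call $\bF$ \emph{connected} if this graph is connected, and \emph{realizable} if $\bF=\bA$ for some mpQP \eqref{eq:mpqp}.
\end{definition}

By the theorem just quoted and Lemma~\ref{lem:basic}(i), every realizable collection is connected.

\begin{tcolorbox}
\begin{problem}\label{prob}
Which connected collections are realizable?
\end{problem}
\end{tcolorbox}

\subsection{Existing results on collections of active sets}
Other forms of connectedness appear in \cite{columbano,oberdieck}. For constrained linear-quadratic regulation, the stage structure imposes further restrictions on $\bA$ \cite{monnigmann}. If $G$ is diagonal and positive definite, then $\bA$ records the orthants that a convex set meets. Such collections are known to be much more special than connected ones \cite{lawrence,itskov}.

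On the side of constructions, exponentially many active sets can occur with a single parameter \cite{murty,fathi,gartner,mairal}. Each of these works produces one particular family of collections. Inverse parametric optimization prescribes the solution $x^*(\theta)$ \cite{hempel}, and the universality theorem in \cite{gunzel} concerns the topology of the set of stationary points. Neither prescribes the active sets. We know of no earlier converse to connectedness.

\section{Realizable collections of active sets}\label{sec:main}
In this section we first reduce the construction of an mpQP to that of a piecewise-affine recursion. We use this to solve Problem~\ref{prob} for sets with at most two elements, and then show that the answer changes for three. Finally, we realize a large class of collections with sets of any size.

\subsection{Cascades}
\begin{definition}[Cascade]
A \emph{cascade} is a recursion
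\begin{equation}\label{eq:cascade}
z_i(\theta)=g_i(\theta)+\sum_{j<i}w_{ij}[z_j(\theta)]_+,\qquad i\in\mathbb{Z}_{1:m},
\end{equation}
with affine $g_i:\R^2\to\R$ and real $w_{ij}$. A set $\cA$ \emph{occurs} at $\theta$ if $z_\cA(\theta)\ge0$ and $z_{\bar\cA}(\theta)\le0$. It occurs \emph{strictly} if all these inequalities are strict. The cascade \emph{generates} $\bF$ on $U\subseteq\R^2$ if only members of $\bF$ occur at points of $U$, and each member occurs strictly at some point of $U$.
\end{definition}

A cascade is a ReLU network, and such networks are known to be complementarity problems with a triangular matrix (see, e.g., \cite{aydinoglu}). An mpQP requires a symmetric matrix. We obtain one by separating the scales of the constraints, in the spirit of \cite{mairal}. For $\varepsilon>0$, let $G_\varepsilon$ be the symmetric matrix with unit diagonal and entries $-\varepsilon^{i-j}w_{ij}$ for $j<i$. Since $G_\varepsilon\to I$ as $\varepsilon\to0$, the problem
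\begin{equation}\label{eq:bounds}
\begin{aligned}
&\underset{x\in\R^m}{\text{minimize}}&&\tfrac12x^TG_\varepsilon^{-1}x\\
&\text{subject to}&&x_i\le-\varepsilon^ig_i(\theta),\quad i\in\mathbb{Z}_{1:m},
\end{aligned}
\end{equation}
is of the form \eqref{eq:mpqp} for small $\varepsilon$. Every index set satisfies LICQ, so $\bA=\bL$.

\begin{lemma}[Cascade $\to$ mpQP]\label{lem:cascade}
Let a cascade generate $\bF$ on a convex set $U$ with nonempty interior. Then there is a polygon $\Theta_0\subseteq U$ with at most $3|\bF|$ vertices such that, for all small $\varepsilon>0$, problem \eqref{eq:bounds} has $\bA=\bF$ and its nonempty critical regions are full-dimensional. Two sets that occur at no common point of $U$ have disjoint critical regions.
\end{lemma}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{remark}[Relation to MPC]
Write the bounds in \eqref{eq:bounds} as $x\le b_0+S\theta$, and put $H=G_\varepsilon^{-1}$ and $v=x-S\theta$. Up to a term that depends only on $\theta$, the cost is
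\[
\tfrac12v^T(H-B^TB)v+\tfrac12\|\delta^{-1}\theta+Bv\|^2,\qquad B=\delta S^TH,
\]
and $H-B^TB\succ0$ for small $\delta>0$. So \eqref{eq:bounds} is an MPC problem with horizon one, two states, and $m$ inputs subject to $v\le b_0$.
\end{remark}

\subsection{At most two active constraints}
\begin{tcolorbox}
\begin{theorem}[Converse of connectedness]\label{th:two}
A nonempty collection $\bF$ of subsets of $\mathbb{Z}_{1:m}$ with at most two elements each is realizable if and only if it is connected. In that case it is realized by a problem \eqref{eq:bounds} with two parameters, full-dimensional critical regions, and a Hessian arbitrarily close to $I$.
\end{theorem}
\end{tcolorbox}

The idea is to lay out a spanning tree as a system of nested caps. Each pair that is not in the tree gets a small region of its own at the boundary of the disc.

\begin{proof}
Let $\bF$ be connected. By Lemma~\ref{lem:cascade}, it suffices to find a cascade that generates $\bF$ on $K$. Put $V=\{i:\{i\}\in\bF\}$. If $V$ is empty, then $\bF$ has only one member, and constants $g_i=\pm1$ with zero weights suffice. Otherwise, every pair in $\bF$ meets $V$.

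\emph{Step 1: A forest.}
If $\emptyset\in\bF$, make every element of $V$ a root without children. If $\emptyset\notin\bF$, the pairs of $\bF$ inside $V$ form a connected graph on $V$, and we take a breadth-first spanning tree of it. Roots have depth $0$, and indices outside $V$ are given depth $-1$. Renumber the constraints so that the depth is nonincreasing in the index. Ancestors then have larger indices than their descendants.

A pair in $\bF$ is a \emph{tree pair} if it consists of a node and its parent, and an \emph{extra pair} otherwise. Let $\{j,i\}$ be an extra pair with $j<i$. Then $j\in V$, and $i$ is not a descendant of $j$. Nor is $i$ an ancestor of $j$, since breadth-first depths of neighbors differ by at most one.

\emph{Step 2: The functions $g_i$.}
Write $C_i=\{\theta\in K:g_i(\theta)\ge0\}$. We choose the $g_i$ in order of increasing depth, so that:
\begin{itemize}
\item[(a)] $C_i=\emptyset$ for $i\notin V$. If $\emptyset\notin\bF$, the function of the root is positive on $K$. All other $C_i$ are caps.
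\item[(b)] If $a$ is the parent of $c$, then $g_a>0$ on $C_c$. Distinct roots, and distinct children of one node, have disjoint caps.
\item[(c)] Any three or fewer of the $g_i$ are linearly independent.
\end{itemize}
Thus, for $i\ne j$, the sets $C_i$ and $C_j$ are disjoint unless one index is an ancestor of the other.

For an extra pair $\{j,i\}$ with $j<i$, the function $g_i$ is negative on the compact set $C_j$. Hence
\[
\kappa_{ij}=\min\{-g_i(\theta)/g_j(\theta):\theta\in K,\ g_j(\theta)>0\}
\]
is positive and attained at some point $t_{ij}$. The affine function $g_i+\kappa_{ij}g_j$ vanishes at $t_{ij}$ and has a local maximum over $K$ there. By (c) it is not identically zero. Its zero line is therefore the tangent of $K$ at $t_{ij}$, and
\begin{equation}\label{eq:tangent}
g_i+\kappa_{ij}g_j<0\quad\text{on }K\setminus\{t_{ij}\}.
\end{equation}
For fixed $j$, the points $t_{ij}$ are distinct. Otherwise two of the functions in \eqref{eq:tangent} would be proportional, contrary to (c).

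For each $j\in V$, also fix an interior point $q_j$ of $K$ with $g_j(q_j)>0$. The last requirement is:
\begin{itemize}
\item[(d)] The caps of the children of $j$ avoid $q_j$ and all $t_{ij}$. If $\emptyset\in\bF$, the caps of the roots avoid the origin.
\end{itemize}
These requirements can be met. The points $t_{ij}$ depend only on functions whose depth is at most that of $j$, so they are known before the children of $j$ are treated. For the children, take small caps around distinct other points of the boundary arc on which $g_j>0$. Roots with caps are handled in the same way. A small perturbation of each new function gives (c).

\emph{Step 3: The weights.}
For a large number $\Lambda$ and $j<i$, put
\[
w_{ij}=\begin{cases}
-\Lambda^k&\text{if $i$ is the ancestor $k$ levels above $j$},\\
\kappa_{ij}&\text{if $\{j,i\}$ is an extra pair},\\
0&\text{otherwise}.
\end{cases}
\]
We set $w_{ij}=0$ for $j>i$. Fix $\theta\in K$. If $\theta$ lies in no $C_i$, then $\emptyset\in\bF$, and $z_i=g_i<0$ for all $i$.

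Otherwise, the indices $i$ with $\theta\in C_i$ are one node $c$ and its ancestors. Let $a$ be the parent of $c$. (If $c$ is a root, omit all terms with $a$ and read the case $z_a<0$ below.) We show by induction on $i$ that $z_i\le0$ for $i\notin\{c,a\}$. For $i<c$ we have $z_i=g_i<0$. The induction hypothesis also gives
\[
z_c=g_c\ge0,\qquad z_a=g_a-\Lambda g_c.
\]
If $i$ is the ancestor $k\ge1$ levels above $a$, then
\[
z_i=g_i-\Lambda^k\bigl(\Lambda g_c+[z_a]_+\bigr)\le g_i-\Lambda^kg_a.
\]
This is negative on $C_c$ for large $\Lambda$, by (b).

Any remaining $i>c$ is not an ancestor of $c$. So $g_i<0$ on $C_c$, the weights $w_{ic}$ and $w_{ia}$ are nonnegative, and
\[
z_i=g_i+w_{ic}g_c+w_{ia}[z_a]_+.
\]
There are two cases.
\begin{itemize}
\item If $z_a\ge0$, then $g_c\le g_a/\Lambda$ and $z_a\le g_a$. Hence
\[
z_i\le(g_i+w_{ia}g_a)+w_{ic}g_a/\Lambda.
\]
The term in parentheses is negative on the compact set $C_c$; for $w_{ia}\neq0$ this follows from \eqref{eq:tangent} and (d). Thus $z_i<0$ for large $\Lambda$.
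\item If $z_a<0$, then $z_i=g_i+w_{ic}g_c$. By \eqref{eq:tangent} this is negative, except that it is zero when $\{c,i\}$ is an extra pair and $\theta=t_{ic}$.
\end{itemize}
This completes the induction, and one $\Lambda$ serves all $\theta\in K$.

We can now list the sets that occur. In the first case, $z_a$ and $z_c$ are not both zero, so only $\{a\}$, $\{c\}$ and $\{c,a\}$ can occur. In the second case, $\{c\}$ occurs. At a point $t_{ic}$, where $g_c>0$, the single extra pair $\{c,i\}$ occurs as well. Finally, $z_c=0$ is possible in the second case only if $c$ is a root and $\emptyset\in\bF$, and then $\emptyset$ occurs. All these sets belong to $\bF$.

For large $\Lambda$, the set $\{c\}$ occurs strictly at $q_c$. A tree pair $\{c,a\}$ occurs strictly where $g_c$ is positive and small enough, since by (b) such points lie outside the caps of the children of $c$. If $\emptyset\in\bF$, it occurs strictly at the origin. At $t_{ic}$, for large $\Lambda$, we have $z_c>0$ and $z_i=0$, and all other components of $z$ are negative.

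\emph{Step 4: Opening the extra pairs.}
Increase every weight $\kappa_{ij}$ by the same small $\eta>0$. The function $z$ is continuous in $(\theta,\eta)$ and $K$ is compact. So a set that did not occur on $K$ still does not, and strict occurrences persist. At $t_{ic}$, the components other than $z_c$ and $z_i$ stay negative. Hence $z_c=g_c>0$ and $z_i=\eta g_c>0$ there, and the extra pair $\{c,i\}$ occurs strictly. The cascade now generates $\bF$ on $K$.
\end{proof}

Taking for $\bF$ the nodes and edges of a graph gives the following.

\begin{corollary}[Every connected graph occurs]\label{cor:graph}
Let $\Gamma$ be a connected simple graph with $m$ nodes. There is an mpQP with $n=m$ and $p=2$ for which the graph of $\bA=\bL$ is $\Gamma$ with each edge subdivided once.
\end{corollary}

Consequently, if a graph property is invariant under subdivision and holds for all explicit solutions, then it holds for all connected graphs. In particular, a planar partition into critical regions places no topological restriction on the graph of $\bA$ beyond connectedness.

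\begin{remark}[Two parameters are needed]
Suppose that $p=1$ and $\bA=\{\emptyset,\{1\},\{2\},\{3\}\}$. The regions of the singletons are pairwise disjoint, since a common point would make a pair optimal. The union of all regions is convex, so each of the three meets the interval $\Theta_\emptyset$. It does so in the face where $d_i(\theta)=0$. But an interval does not have three disjoint nonempty faces.
\end{remark}

\subsection{Three active constraints}
For larger sets, connectedness is not the only restriction. To find another one, we follow the active sets along a generic segment. Perturbing $d$ into general position is a standard device for parametric complementarity problems \cite{columbano}.

\begin{lemma}[Generic segments]\label{lem:segment}
Let $\cA,\tilde\cA\in\bL$. There is a nonempty open set of pairs $(d^0,d^1)$, almost all of which have the following property. The segment from $d^0$ to $d^1$ splits into consecutive intervals of positive length, labeled by distinct sets $\cA=\cB_1,\dots,\cB_\ell=\tilde\cA$ in $\bL$, such that $y_{\cB_k}>0$ inside the $k$th interval and $y_\cA(d^0)>0$. Moreover, $\cB_1,\dots,\cB_\ell$ are, in this order, exactly the members that satisfy LICQ in some valid sequence from $\cA$ to $\tilde\cA$.
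\end{lemma}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{remark}[Lemma~\ref{lem:segment} and \cite{source}]
Lemma~\ref{lem:segment} contains Theorem~1 in \cite{source}. We prove it directly because the exchange step used there \cite[Lemma~4]{source} overlooks the signs of the multipliers. Let $M$ have the rows $e_1,e_2,e_3,(2,1,0),(-2,0,1)$, and let $d=-M(1,1,1)^T$. Both $\cA=\{1,2,3\}$ and $\tilde\cA=\{1,4,5\}$ are optimal. After adding $4$ to $\cA$, however, no index of $\cA\setminus\tilde\cA$ can be removed: $\{1,3,4\}$ has $\lambda_1=-1$, and $\{1,2,4\}$ violates LICQ. The statement of their theorem is unaffected.
\end{remark}

The next theorem assumes $\emptyset\in\bA$. This means that the unconstrained minimizer is feasible for some parameter, as is usual in MPC.

\begin{tcolorbox}
\begin{theorem}[Ordered connectedness]\label{th:order}
Consider any mpQP \eqref{eq:mpqp} with $\emptyset\in\bA$, and let $\tilde\cA\in\bL$. There are a valid sequence from $\emptyset$ to $\tilde\cA$ and a strict linear order $\prec$ on the constraints such that
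\begin{equation}\label{eq:order}
\min\nolimits_\prec\cB\ \prec\ \max\nolimits_\prec\cB'
\end{equation}
whenever $\cB$ precedes $\cB'$ in the sequence and both are nonempty and satisfy LICQ.
\end{theorem}
\end{tcolorbox}
\begin{proof}
Apply Lemma~\ref{lem:segment} with $\cA=\emptyset$. Then $d^0=y_\emptyset(d^0)>0$, and we may assume that the ratios $r_i=d^1_i/d^0_i$ are distinct. Define $i\prec j$ if $r_i<r_j$.

Take a point inside the interval of $\cB$ and one inside that of $\cB'$. Positive scaling preserves optimality, so we may write them as
\[
d=\sigma d^0+d^1,\qquad d'=\sigma'd^0+d^1,\qquad\sigma>\sigma'.
\]
Let $(\lambda,\mu,u)$ and $(\lambda',\mu',u')$ be the corresponding solutions, and put
\[
\rho=\frac{\lambda^Td^1}{\lambda^Td^0},\qquad\rho'=\frac{\lambda'^Td^1}{\lambda'^Td^0}.
\]
These are averages, with positive weights, of the $r_i$ over $\cB$ and over $\cB'$. We claim that $\rho\le\rho'$.

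From $\lambda^T\mu=\lambda'^T\mu'=0$ we get
\[
-\lambda^Td=\|u\|^2,\qquad-\lambda'^Td'=\|u'\|^2.
\]
LICQ gives $u\ne0$, so $\sigma+\rho<0$. From $\lambda^T\mu'\ge0$, $\lambda'^T\mu\ge0$ and $\lambda^TG\lambda'=u^Tu'$ we get
\begin{equation}\label{eq:cs}
-\lambda^Td'\le\|u\|\|u'\|,\qquad-\lambda'^Td\le\|u\|\|u'\|.
\end{equation}
Suppose that $\rho'<\rho$. Then $\sigma'+\rho<0$ and $\sigma+\rho'<0$, so both left-hand sides in \eqref{eq:cs} are positive. Multiplying the two inequalities and dividing by $(\lambda^Td^0)(\lambda'^Td^0)$ gives
\[
(\sigma'+\rho)(\sigma+\rho')\le(\sigma+\rho)(\sigma'+\rho').
\]
This says that $(\sigma-\sigma')(\rho-\rho')\le0$, a contradiction. Hence
\[
\min_{i\in\cB}r_i\le\rho\le\rho'\le\max_{i\in\cB'}r_i.
\]
Equality throughout would make $\cB$ and $\cB'$ the same singleton. They are distinct, and \eqref{eq:order} follows.
\end{proof}

\begin{corollary}[The converse fails for three]\label{cor:three}
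There is a connected collection of $45$ subsets of $\mathbb{Z}_{1:15}$, each with at most three elements, that is not realizable for any $n$ and $p$.
\end{corollary}
\begin{proof}
Let $\cP_1,\dots,\cP_6$ be the pairs
\begin{equation}\label{eq:pairs}
\{1,2\},\ \{3,4\},\ \{1,3\},\ \{2,4\},\ \{1,4\},\ \{2,3\}.
\end{equation}
We join them into a path that starts with $\emptyset$, $\{5\}$, $\{1,5\}$, $\{1,2,5\}$, $\cP_1$. For $k=1,\dots,5$, pick $a\in\cP_k\setminus\cP_{k+1}$ and $c\in\cP_{k+1}\setminus\cP_k$, and let $\alpha=2k+4$ and $\beta=2k+5$. Between $\cP_k$ and $\cP_{k+1}$, insert
\begin{gather*}
\cP_k\cup\{\alpha\},\ \{a,\alpha\},\ \{a,\alpha,\beta\},\ \{\alpha,\beta\},\\
\{c,\alpha,\beta\},\ \{c,\beta\},\ \cP_{k+1}\cup\{\beta\}.
\end{gather*}
Let $\bF$ consist of these $45$ sets. Its only singleton is $\{5\}$, which lies in only one of its pairs. Each of its triples contains exactly two of its pairs. So the graph of $\bF$ is the path just described, with no further edges.

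Suppose that $\bA=\bF$. No $\cP_k$ contains a singleton of $\bF$, so every $\cP_k$ satisfies LICQ by Lemma~\ref{lem:basic}(i). Apply Theorem~\ref{th:order} with $\tilde\cA=\cP_6$. The sequence must pass through $\cP_1,\dots,\cP_6$ in this order. Hence $\min_\prec\cP_k\prec\max_\prec\cP_l$ for $k<l$.

Let $i_1\prec i_2\prec i_3\prec i_4$ be the indices $1,2,3,4$. Then $\{i_2,i_3\}$ cannot precede $\{i_1,i_2\}$, and $\{i_3,i_4\}$ cannot precede $\{i_2,i_3\}$. Thus $\{i_2,i_3\}$ stands between two disjoint pairs in \eqref{eq:pairs}. This is impossible, since disjoint pairs are consecutive in that list.
\end{proof}

\begin{remark}[$\bA$ versus $\bL$]
Continue the path from $\cP_6$ by adding $16$, then $17$, and then the remaining indices one at a time. The graph is still a path, and it ends in $\mathbb{Z}_{1:17}$. If this collection were $\bL$ for an mpQP with $17$ constraints, all rows of $M$ would be independent. Then $\bA=\bL$, and the same proof gives a contradiction. So connectedness does not characterize $\bL$ either.
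\end{remark}

\subsection{A universal mpQP}
Methods such as \cite{gupta} arrange all index sets in an \emph{enumeration tree}, in which the parent of a nonempty $\cA$ is $\cA\setminus\{\max\cA\}$. A \emph{rooted subtree} is a collection that contains $\emptyset$ and the parent of each of its nonempty members. Every nonempty collection that is closed under taking subsets is an example.

\begin{tcolorbox}
\begin{theorem}[Universal mpQP]\label{th:tree}
For every $m$ there is one problem \eqref{eq:bounds}, with two parameters, that has the following property. For every rooted subtree $\bF$ there is a polygon $\Theta_0$, with at most $3|\bF|$ vertices, for which $\bA=\bL=\bF$. The nonempty critical regions are full-dimensional, and two distinct members of $\bF$ are geometrically adjacent exactly when one is the parent of the other.
\end{theorem}
\end{tcolorbox}

The proof combines the folding of the input space that is familiar from ReLU networks \cite{montufar} with the classical ping-pong argument \cite{harpe}, applied to reflections of the hyperbolic plane.

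\begin{proof}
On $\R^3$, let $\langle v,v'\rangle=-v_0v_0'+v_1v_1'+v_2v_2'$. Identify $\theta\in K$ with the ray through $(1,\theta)$. These rays fill one half of the double cone $\langle v,v\rangle\le0$.

Choose pairwise disjoint caps $C_1,\dots,C_m$ that avoid the origin. Each can be written as $C_i=\{\theta\in K:\langle\nu_i,(1,\theta)\rangle\ge0\}$ with $\langle\nu_i,\nu_i\rangle=1$. The linear involution
\[
s_i(v)=v-2\langle\nu_i,v\rangle\nu_i
\]
preserves the form and fixes the rays of the chord of $C_i$. It therefore maps $K$ onto itself and caps onto caps, and it exchanges the two sides of that chord. In particular, for $j\ne i$, the cap $s_i(C_j)$ lies in $C_i$ and misses the chord of $C_i$.

For $\cA=\{i_1<\dots<i_k\}$, let $s_\cA=s_{i_1}\cdots s_{i_k}$, with $s_\emptyset$ the identity. Define
\[
C_\emptyset=K,\qquad C_{\cA\cup\{j\}}=s_\cA(C_j)
\]
for every child $\cA\cup\{j\}$ of $\cA$. The caps of the children of $\cA$ are pairwise disjoint. For $\cA\ne\emptyset$, they lie in $C_\cA$ and miss its chord. Hence, for each $\theta\in K$, the sets $\cB$ with $\theta\in C_\cB$ are one set $\cA(\theta)$ and its ancestors.

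Now put $v^0=(1,\theta)$ and
\[
z_i=\langle\nu_i,v^{i-1}\rangle,\qquad v^i=v^{i-1}-2[z_i]_+\nu_i.
\]
This is a cascade with $g_i=\langle\nu_i,v^0\rangle$ and $w_{ij}=-2\langle\nu_i,\nu_j\rangle$. Step $i$ applies $s_i$ if $z_i\ge0$ and does nothing otherwise.

We claim that $z_i\ge0$ exactly when $i\in\cA(\theta)$. Assume this for all smaller indices, and let $\cB=\cA(\theta)\cap\mathbb{Z}_{1:i-1}$. Then $v^{i-1}=s_\cB^{-1}(v^0)$, and so
\[
z_i\ge0\iff\theta\in s_\cB(C_i)=C_{\cB\cup\{i\}}\iff i\in\cA(\theta).
\]
This proves the claim. Moreover, $z_i=0$ means that $\theta$ is on the chord of $C_{\cB\cup\{i\}}$, which forces $\cB\cup\{i\}=\cA(\theta)$. So $\cA(\theta)$ occurs strictly unless $\theta$ is on the chord of $C_{\cA(\theta)}$. On that chord, exactly $\cA(\theta)$ and its parent occur.

Given a rooted subtree $\bF$, let
\[
U=K\setminus\bigcup_{\cB\notin\bF}C_\cB.
\]
This is the intersection of $K$ with finitely many open half-planes. It is thus convex, and the origin is an interior point. For $\theta\in U$, the set $\cA(\theta)$ is in $\bF$, and so is its parent if it has one. The empty set occurs strictly at the origin. For nonempty $\cA\in\bF$, a point of $C_\cA$ that is close to its chord, but not on it, has $\cA(\theta)=\cA$. It lies in $U$, and $\cA$ occurs strictly there. So the cascade generates $\bF$ on $U$.

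Apply Lemma~\ref{lem:cascade}. The cascade does not depend on $\bF$, and one $\varepsilon$ serves the finitely many subtrees. By the last statement of the lemma, only a parent and its child can be geometrically adjacent. The closed critical regions cover the connected set $\Theta_0$, so geometrical adjacency defines a connected graph on $\bF$. This graph must then contain every edge of the tree $\bF$.
\end{proof}

\begin{remark}[Fixing one constraint]
Let $\mathbb{G}$ be any collection of subsets of $\mathbb{Z}_{1:m-1}$. All subsets of $\mathbb{Z}_{1:m-1}$, together with the sets $\cA\cup\{m\}$ for $\cA\in\mathbb{G}$, form a rooted subtree. So the optimal active sets that contain a given constraint can be completely arbitrary. A parallel solver that divides the work by the status of one constraint cannot rely on connectedness within the parts.
\end{remark}

\section{A lower bound on the number of tests}\label{sec:tests}
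We now use Theorem~\ref{th:tree} to bound how much can be saved by better rules for selecting candidates.

\begin{definition}[Test-based method]
A \emph{test} asks whether $\Theta_\cA\cap\Theta_{\tilde\cA}$ is empty, for two index sets that may be equal. A \emph{test-based method} is a deterministic algorithm that is given $H$, $A$, $f$, $b$ and one optimal active set, accesses $\Theta_0$ only through tests, and always returns $\bL$.
\end{definition}

Tests with $\cA=\tilde\cA$ are the feasibility problems of Algorithm~1 in \cite{source}. Tests of combinatorially adjacent sets ask whether a given inequality of a critical region is ever tight, which is the question behind facet computations. All other computation is free, including rank checks.

If the rows of $A$ are linearly independent, Algorithm~1 in \cite{source} tests the initial set and the neighbors of the optimal sets, each once. With $N=|\bL|$, this amounts to at most $mN+1$ tests.

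\begin{tcolorbox}
\begin{theorem}[Number of tests]\label{th:tests}
Let a test-based method be run on the mpQP of Theorem~\ref{th:tree}, starting from $\emptyset$.
\begin{itemize}
\item[(i)] For each $1\le N\le2^m$, there is a polygon with $N$ critical regions on which at least $(m-\lceil\log_2N\rceil)N$ tests of the method have the answer ``empty''.
\item[(ii)] For each $0\le k<m$, there is a polygon with $\bA=\{\cA:|\cA|\le k\}$ on which the method gets at least as many answers ``empty'' as Algorithm~1 in \cite{source}, namely $\binom{m}{k+1}$.
\end{itemize}
\end{theorem}
\end{tcolorbox}
\begin{proof}
Let $\bF$ be a rooted subtree, and let $\cB\notin\bF$ have its parent in $\bF$. Then $\bF\cup\{\cB\}$ is also a rooted subtree. By Theorem~\ref{th:tree}, the polygons for these two collections give different answers only to the test of $\cB$ with itself and the test of $\cB$ with its parent. On the polygon for $\bF$, the method must make one of these two tests, since it would otherwise return the same output for both polygons. The answer is ``empty'', and different sets $\cB$ require different tests.

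For (i), let $k=\lceil\log_2N\rceil$, and let $\bF$ be a rooted subtree that consists of $N$ subsets of $\mathbb{Z}_{1:k}$. The argument applies to the $(m-k)N$ sets $\cA\cup\{j\}$ with $\cA\in\bF$ and $j>k$. For (ii), it applies to all sets with $k+1$ elements. These are exactly the non-optimal sets that Algorithm~1 in \cite{source} tests.
\end{proof}

For linearly independent constraints and $\log N=o(m)$, the worst-case number of tests of the best test-based method is therefore $(1-o(1))mN$, and the solver in \cite{source} attains this. The fathoming rules of \cite{gupta} do not help on these instances, because in \eqref{eq:bounds} every index set satisfies LICQ and is primal feasible.

\begin{remark}[Scope of the bound]
Theorem~\ref{th:tests} counts tests, not arithmetic operations. Its polygons can have a number of vertices proportional to $N$. It does not cover methods that inspect the description of $\Theta_0$, or that reuse points and certificates returned by the feasibility solver.
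\end{remark}

\section{Conclusion}
Connectedness characterizes the collections of optimal active sets of strictly convex mpQPs when the sets have at most two elements, and it fails to do so when three are allowed. With two parameters, the graph of an explicit solution can already be any connected graph up to subdivision, and the active sets can form any rooted subtree of the enumeration tree. For linearly independent constraints and subexponentially many regions, testing all neighbors is asymptotically optimal in the worst case among test-based methods.

Three questions remain open here. The first is a characterization for sets with three elements; we do not claim that \eqref{eq:order} is sufficient. The second is whether a collection is realizable as soon as every nonempty member stays in it after the removal of some index, not necessarily the largest. The third is which collections can be realized when $n$ is much smaller than $m$.

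\appendix

\subsection{Proof of Lemma~\ref{lem:cascade}}
\begin{proof}
Strict occurrence is an open condition, and the interior of $U$ is dense in $U$. So for each $\cA\in\bF$ there is a small full-dimensional triangle in $U$ on which $\cA$ occurs strictly. Let $\Theta_0$ be the convex hull of these triangles.

Problem \eqref{eq:bounds} has $G=G_\varepsilon$ and $d(\theta)=-Eg(\theta)$, where $E=\mathrm{diag}(\varepsilon,\dots,\varepsilon^m)$. Substituting $E\lambda$ and $E\mu$ for $\lambda$ and $\mu$ preserves signs and turns \eqref{eq:kkt} into
\begin{equation}\label{eq:scaled}
\mu=L_\varepsilon\lambda-g(\theta),\qquad\lambda_{\bar\cA}=0,\qquad\mu_\cA=0,
\end{equation}
with $L_\varepsilon=E^{-1}G_\varepsilon E$. This matrix has unit diagonal. Its $(i,j)$ entry is $-w_{ij}$ for $j<i$, and $-\varepsilon^{2(j-i)}w_{ji}$ for $j>i$. It thus extends continuously to $\varepsilon=0$, where it is lower triangular and all its principal minors equal one. Hence the solution $y^\varepsilon_\cA(\theta)=(\lambda_\cA,\mu_{\bar\cA})$ of \eqref{eq:scaled} is unique and continuous in $(\varepsilon,\theta)$ for small $\varepsilon\ge0$.

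At $\varepsilon=0$, row $i$ of \eqref{eq:scaled} reads
\[
\lambda_i-\mu_i=g_i(\theta)+\sum_{j<i}w_{ij}\lambda_j.
\]
If $y^0_\cA(\theta)\ge0$, induction on $i$ gives $\lambda_i=[z_i]_+$ and $\mu_i=[-z_i]_+$, so $\cA$ occurs at $\theta$. Conversely, if $\cA$ occurs at $\theta$, these values solve \eqref{eq:scaled}. So $y^0_\cA(\theta)\ge0$ exactly where $\cA$ occurs, and $y^0_\cA(\theta)>0$ exactly where it occurs strictly.

For $\cA\in\bF$ and small $\varepsilon$, it follows that $y^\varepsilon_\cA>0$ on the triangle of $\cA$. Thus $\Theta_\cA$ is full-dimensional.

Now let $\cA$ and $\tilde\cA$ occur at no common point of $U$. Then the smallest component of $(y^0_\cA,y^0_{\tilde\cA})$ is negative at every point of the compact set $\Theta_0$. This persists for small $\varepsilon$, so $\Theta_\cA\cap\Theta_{\tilde\cA}=\emptyset$. Taking $\cA=\tilde\cA\notin\bF$ shows that $\bA=\bF$.
\end{proof}

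\subsection{Proof of Lemma~\ref{lem:segment}}
\begin{proof}
Take $\theta\in\Theta_\cA$ and $\tilde\theta\in\Theta_{\tilde\cA}$. The segment from $d(\theta)$ to $d(\tilde\theta)$ lies in $d(\Theta_0)$. It therefore has positive distance from each of the closed cones $\cD_\cB$ with $\cB\notin\bA$. Choose $d^0$ near $d(\theta)$ with $y_\cA(d^0)>0$, and $d^1$ near $d(\tilde\theta)$ with $y_{\tilde\cA}(d^1)>0$. These pairs form a nonempty open set. Every set that is optimal somewhere on the segment $J$ from $d^0$ to $d^1$ belongs to $\bA$.

For almost all such pairs, and for every $\cB$ that satisfies LICQ, no component of $y_\cB$ vanishes identically on $J$, and no two components vanish at the same point of $J$. The latter holds because a generic segment misses finitely many given subspaces of codimension two.

The vectors $d$ for which $Mu\le d$ is feasible form a convex set, which contains $J$. By Lemma~\ref{lem:basic}(i), the closed intervals $J\cap\cD_\cB$ with $\cB\in\bL$ cover $J$, and hence so do those of positive length. Inside such an interval $y_\cB>0$, because each component is affine, nonnegative and not identically zero. By Lemma~\ref{lem:basic}(ii), these intervals have disjoint interiors, the first belongs to $\cA$, and the last belongs to $\tilde\cA$. This defines $\cB_1,\dots,\cB_\ell$.

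At the common endpoint of the intervals of $\cB_k$ and $\cB_{k+1}$, let $\cT$ be the set of constraints with zero slack. It is optimal there, so $\cT\in\bA$. It contains $\cB_k$ and $\cB_{k+1}$. It exceeds each by at most one index, since at most one component of each of $y_{\cB_k}$ and $y_{\cB_{k+1}}$ vanishes.

If $\cT$ equals one of the two sets, they are combinatorially adjacent. Otherwise $\cT$ is combinatorially adjacent to both, and we insert it between them. In that case $\cT$ violates LICQ. Indeed, a unique multiplier would be supported in $\cB_k\cap\cB_{k+1}$, and two components of $y_\cT$ would vanish. The resulting sequence is valid, and its members that satisfy LICQ are exactly $\cB_1,\dots,\cB_\ell$.
\end{proof}
\end{document}
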